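# The complexity of one proximal step for nonmonotone variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal subproblem of a continuous variational inequality is solvable for every step size once the Minty variational inequality has a solution. We ask how hard this subproblem is. We consider Lipschitz mappings on full-dimensional rational polytopes that can be evaluated exactly in polynomial time, with the step size, the Lipschitz constant and the accuracy written in binary. If the mapping is pseudomonotone, an approximate proximal point can be computed in polynomial time. For quasimonotone mappings, computing such a point, or a pair of points violating the hypotheses, is UEOPL-complete. If only a Minty solution is assumed, the problem is PPAD-complete. Both hardness results hold in the plane, with a Minty solution known in advance, and under any fixed relative error tolerance below one.

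**Key words.** Variational inequality, Proximal point algorithm, Quasimonotone mapping, Computational complexity.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for a point $x^*\in C$ with

$$\langle F(x^*),u-x^*\rangle\ge 0,\quad\forall u\in C. \tag{1.1}$$

A point $x^*\in C$ is a Minty solution if $\langle F(u),u-x^*\rangle\ge0$ for all $u\in C$. Given $x\in C$ and a step size $\beta>0$, the proximal point algorithm has to find $y$ such that

$$y=\Pi_C(x-\beta F(y)), \tag{1.2}$$

where $\Pi_C$ is the projection onto $C$.

This algorithm has been studied under successively weaker assumptions. El Farouq [2] treated pseudomonotone mappings. Lei and He [1] assumed only a Minty solution, which covers many quasimonotone problems. They proved by the KKM lemma that (1.2) is solvable for every $\beta$. They then obtained a convergent method by adding a projection step in the manner of [3], and they allowed a relative error in (1.2). Brito, Lara and Yuan [4] have recently proved existence theorems of this kind in Hilbert spaces. These arguments do not say how to find $y$, and the subproblem need not inherit even pseudomonotonicity from $F$ [5].

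Problem (1.1) itself is now known to be tractable. Anagnostides, Farina, Sandholm and Zhang [6] solve it in polynomial time when $F$ is $L$-Lipschitz and has a Minty solution. Soleymani, Farina and Jaillet [7] compute (1.2) in polynomial time when $\beta$ is small enough to make the subproblem strongly monotone, for instance when $\beta L<1$. We know of no classification of (1.2) for the unrestricted step sizes permitted in [1].

We show that pseudomonotonicity, quasimonotonicity and the Minty condition lead to three different answers. Let $C$ be a full-dimensional rational polytope, let $F$ be Lipschitz and exactly computable in polynomial time, and let all numbers be written in binary.

(a) If $F$ is pseudomonotone, then (1.2) can be solved to accuracy $\varepsilon$ in polynomial time, for every $\beta$ (Theorem 3.1).

(b) For quasimonotone $F$, the problem is complete for the class UEOPL of Fearnley, Gordon, Mehta and Savani [8] (Theorems 3.2 and 3.3). As is customary, a pair of points refuting the hypotheses on $F$ is also accepted as an answer.

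(c) If $F$ is only assumed to have a Minty solution, the problem is PPAD-complete (Theorem 3.4).

Statement (b) is the main result. The class UEOPL lies in $\mathrm{PPAD}\cap\mathrm{PLS}$, and it contains the P-matrix linear complementarity problem and simple stochastic games [8]. The hardness in (b) and (c) holds for $n=2$, with an explicit Minty solution, and for every fixed relative tolerance $\gamma<1$. Thus one inexact iteration of the method in [1] can be hard although the variational inequality is trivial. Corollary 3.1 gives an unconditional lower bound on the number of evaluations of $F$.

The upper bounds rest on a geometric fact. For quasimonotone $F$, each sphere centred at $x$ contains at most one proximal point of $x$, even when all step sizes are taken together. The distance to $x$ is therefore a potential along a unique path. A pseudomonotone mapping points towards this path from far away, so bisection applies. A quasimonotone mapping may vanish outside a thin tube, and then the path has to be followed.

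Several tools are borrowed. Ellipsoid cuts taken after a descent step come from [6]. Lemma 2.3 is a constructive form of the convex KKM principle [9], and its use resembles an argument in [10]. Diagonally shifted grids are a standard device [11]. Hiding a path in a vector field goes back to [12]; see also [13, 14].

Section 2 fixes the computational model and collects some lemmas. Section 3 presents the algorithms and proves the theorems.

## 2. Preliminaries

**Definition 2.1.** The mapping $F$ is pseudomonotone if $\langle F(y),z-y\rangle\ge0$ implies $\langle F(z),z-y\rangle\ge0$ for all $y,z\in C$. It is quasimonotone if the same conclusion follows from $\langle F(y),z-y\rangle>0$.

**Definition 2.2.** An *instance* consists of a full-dimensional polytope $C$ given by rational inequalities, a rational $x\in C$, positive rationals $\beta,L,\varepsilon$, and a program for $F$. The program returns $F(y)\in\mathbb Q^n$ exactly for rational $y\in C$. Its running time is bounded by a fixed, sufficiently large polynomial in its own length and that of $y$. With $N_C$ the normal cone, put

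$$\operatorname{res}(y):=\operatorname{dist}\bigl(0,\;y-x+\beta F(y)+N_C(y)\bigr).$$

For fixed $\gamma\in[0,1)$, a *$\gamma$-proximal point* is a rational $y\in C$ with

$$\operatorname{res}(y)\le\max\{\varepsilon,\gamma\|y-x\|\}.$$

We prove upper bounds for $\gamma=0$, so they hold for every $\gamma$. A mapping that is Lipschitz on the rational points of $C$ is identified with its continuous extension.

**Remark 2.1.** The inexact step of [1] requires $\operatorname{res}(y)\le\min\{M,\gamma\|y-x\|\}$, with $M>0$ and $0<\gamma<1$. Our hardness results therefore apply to it. So do the upper bounds when $r:=\|x-\Pi_C(x-\beta F(x))\|>0$. Indeed, for $L$-Lipschitz $F$ we have $r\le(1+\beta L)\|y-x\|+\operatorname{res}(y)$, so it suffices to take $\varepsilon\le\min\{M,\gamma r/(2+\beta L)\}$.

**Definition 2.3.** A *violation* is a pair of rational points $y,z\in C$ such that either $\|F(y)-F(z)\|>L\|y-z\|$, or

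$$\langle F(y),z-y\rangle>0\quad\text{and}\quad\langle F(z),y-z\rangle>0.$$

The problem $\mathrm{QProx}_\gamma$ is to find a $\gamma$-proximal point or a violation.

There is no violation if and only if $F$ is $L$-Lipschitz and quasimonotone.

**Definition 2.4.** [8] Let $S,P,V$ be self-maps of $\{0,\dots,N-1\}$ given by Boolean circuits. A pair $(u,v)$ is an *edge* if $S(u)=v$, $P(v)=u$ and $V(u)<V(v)$. It is assumed that $V(0)=0$ and that an edge leaves $0$. Two distinct edges *overlap* if their intervals $[V(u),V(v))$ meet. The problem Unique End of Potential Line asks for a vertex other than $0$ that lies on exactly one edge, or for two overlapping edges. UEOPL is the class of total search problems reducible to it in polynomial time.

This is the problem of [8] in the language of graphs. To pass to the form used there, replace every pointer that does not belong to an edge by a self-loop.

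**Lemma 2.1.** [14, 15] Let $f$ be an $L_0$-Lipschitz self-map of a rational polytope, given by a program as above, with $L_0$ and $\varepsilon_0$ in binary. Finding $u$ with $\|f(u)-u\|\le\varepsilon_0$ is in PPAD, and it is PPAD-hard on $[0,1]^2$.

For Lemma 2.2 and for Section 3 up to Remark 3.1, we normalize the instance. Choose a rational $R\ge\max_{u\in C}\|u-x\|$. Replace $C$, $F$, $L$, $\varepsilon$ by $(C-x)/R$, $\beta F(x+R\,\cdot)/R$, $\beta L$, $\min\{1,\varepsilon/R\}$. Then

$$x=0,\qquad\beta=1,\qquad\varepsilon\le1,\qquad\|u\|\le1\quad\forall u\in C.$$

Put $K:=\lceil L+\|F(0)\|_1\rceil$ and $C_t:=\{u\in C:\|u\|^2\le t\}$.

The projection onto $C$ can be computed exactly in polynomial time [16]. For $t>0$, a linear function or the distance to a point can be minimized over $C_t$, to any accuracy and by a rational point of $C_t$, in polynomial time [17].

**Lemma 2.2.** Let $t\in(0,2]$ and $r\in(0,1]$ be rational. Consider a polynomial-time rule which, at a rational $w\in C_t$, either stops or returns a nonzero rational vector $c(w)$. In polynomial time one can either make the rule stop, or find $w_1,\dots,w_k\in C_t$ with the following property:

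$$\forall y\in C_t\ \ \exists u\in C_t\ \ \exists i:\qquad\|u-y\|\le r,\quad\langle c(w_i),u-w_i\rangle>0. \tag{2.1}$$

*Proof.* Run the central-cut ellipsoid method [17, Theorem 3.2.1] from the unit ball. At a centre outside $C_t$, use a hyperplane separating it from $C_t$. At a centre in $C_t$, use the rule. Since $\log(1/\operatorname{vol}C)$ is polynomially bounded, after polynomially many steps either the rule has stopped or the ellipsoid has volume less than $(rt/4)^n\operatorname{vol}C$.

In the second case, the ellipsoid cannot contain the set $(1-r/2)y+(rt/4)C$. For $y\in C_t$, this set lies in $C_t$ and within distance $r$ of $y$. One of its points must therefore violate a cut supplied by the rule. □

**Lemma 2.3.** Let $w_1,\dots,w_k$ be rational points, and let $\ell_1,\dots,\ell_k$ be rational affine functions with $\ell_i(w_i)=0$. Assume that $\max_i\ell_i>0$ on $\operatorname{co}\{w_1,\dots,w_k\}$. Then one can find in polynomial time a nonempty index set $I$ and a point $u\in\operatorname{co}\{w_i:i\in I\}$ such that $\ell_i(u)>0$ for all $i\in I$.

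*Proof.* Call $I$ blocked if $\max_{i\in I}\ell_i>0$ on $\operatorname{co}\{w_i:i\in I\}$. This can be tested by linear programming. The full index set is blocked, and singletons are not. By deleting indices one at a time, we reach a blocked set $I$ such that no $I\setminus\{i\}$ is blocked. Compute $u_i\in\operatorname{co}\{w_j:j\in I\}$ with $\ell_j(u_i)\le0$ for all $j\in I\setminus\{i\}$.

The matrix $M=(\ell_j(u_i))_{j,i\in I}$ has the form $c\,\mathrm{Id}-B$ with $B$ entrywise nonnegative. By the Perron–Frobenius theorem, $B\alpha=\lambda\alpha$ for a probability vector $\alpha$, where $\lambda$ is the spectral radius of $B$. Since $I$ is blocked, $M\alpha=(c-\lambda)\alpha$ has a positive component. Thus $c>\lambda$, and $M^{-1}=\sum_{l\ge0}c^{-l-1}B^l$ is nonnegative. Normalize $M^{-1}\mathbf 1$ to a probability vector $\alpha'$ and take $u=\sum_i\alpha_i'u_i$. □

## 3. Main Results

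We use the constants

$$\Lambda:=6K,\qquad\tau:=\frac{\varepsilon^2}{K^2},\qquad\rho:=\frac{\tau}{6\Lambda},\qquad\sigma:=\frac{\rho^2}{13\Lambda},$$

and the functions

$$g_\theta(z):=\max_{u\in C}\langle z+\theta F(z),z-u\rangle,\qquad m_t(z):=2\min_{0\le\theta\le1}g_\theta(z)+\bigl|\|z\|^2-t\bigr|.$$

Both functions are nonnegative on $C$ and can be evaluated by linear programming. The equation $m_t(z)=0$ says that $\|z\|^2=t$ and that $z$ is an exact proximal point for some step size $\theta\in[0,1]$.

Suppose that the Lipschitz inequality holds among $0,y,z\in C$. Then $\|F(y)\|,\|F(z)\|\le K$. Hence, for $a,b\in[0,1]$ and $u\in C$,

$$\bigl|\langle ay+bF(y),y-u\rangle-\langle az+bF(z),z-u\rangle\bigr|\le\Lambda\|y-z\|, \tag{3.1}$$

and consequently

$$|m_t(y)-m_t(z)|\le3\Lambda\|y-z\|. \tag{3.2}$$

**Lemma 3.1.** Let $z,z'\in C$. In (b) and (c), assume that they are rational.

(a) If $u\in C_t$ and $\|u-z\|^2>m_t(z)$, then $\langle F(z),u-z\rangle\ge\frac12(\|u-z\|^2-m_t(z))$.

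(b) If $\|z-z'\|^2>m_t(z)+m_t(z')$, then $(z,z')$ is a violation.

(c) If $g_1(z)\le\tau$ and $y=\Pi_C(-F(z))$, then $\operatorname{res}(y)\le\varepsilon$ or $(y,z)$ is a violation.

*Proof.* Let $\theta\in[0,1]$ minimize $g_\theta(z)$. For $u\in C$,

$$\theta\langle F(z),u-z\rangle\ge\langle z,z-u\rangle-g_\theta(z)\ge\tfrac12\bigl(\|u-z\|^2-m_t(z)+t-\|u\|^2\bigr).$$

This gives (a). Since $t-\|z'\|^2\ge-m_t(z')$, it also gives $\langle F(z),z'-z\rangle>0$ in (b). The other inequality in (b) follows by symmetry.

In (c) we have $-F(z)-y\in N_C(y)$. Hence

$$\|z-y\|^2\le\langle z+F(z),z-y\rangle\le\tau\quad\text{and}\quad\operatorname{res}(y)\le\|F(y)-F(z)\|.$$

The last quantity is at most $K\sqrt\tau=\varepsilon$ unless $(y,z)$ is a violation. □

Part (b) is the uniqueness property described in the introduction. The next algorithm turns a rough zero of $m_t$ into an accurate one.

**Algorithm 1.** (Local correction)

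Step 0. Given rational $t\in(0,2]$, $\eta\in(0,\sigma^2]$ and $p\in\mathbb Q^n$, put

$$\zeta=(\eta/8)^2,\qquad s_0=\zeta/(16K),\qquad r=s_0\zeta/(4K).$$

Compute $z\in C_t$ with $\|z-p\|\le\operatorname{dist}(p,C_t)+\sigma$.

Step 1. Apply Lemma 2.2 with the following rule. If $m_t(w)\le\eta$, stop and return $w$. Otherwise compute $v(w)\in C_t$ minimizing $\langle F(w),\cdot\rangle$ over $C_t$ to within $\zeta/2$, and put

$$w'=\begin{cases}z,&\|w-z\|\ge2\rho,\\ w+s_0(v(w)-w),&\|w-z\|<2\rho.\end{cases}$$

If $F(w')=0$, stop; else use $c(w)=F(w')$.

Step 2. If no point has been returned, report failure.

This is a deterministic polynomial-time algorithm.

**Proposition 3.1.** Let a rational $q\in C$ satisfy

$$m_t(q)\le\sigma^2,\qquad g_1(q)>\tau,\qquad\|p-q\|\le\sigma.$$

If Algorithm 1 fails, then from its input and $q$ one can find a violation in polynomial time.

*Proof.* The algorithm and this proof evaluate $F$ at polynomially many points, including $0$ and $q$, and all of them can be computed in polynomial time. We assume that no two of them form a violation and derive a contradiction. In particular, (3.1) and (3.2) hold at these points.

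Fix $\theta\in[0,1]$ with $g_\theta(q)\le\sigma^2/2$. Since $\operatorname{dist}(q,C_t)\le(\|q\|-\sqrt t)_+\le\sigma$, we have

$$\|z-q\|\le4\sigma\le\rho,\qquad m_t(z)\le\sigma^2+12\Lambda\sigma\le\rho^2.$$

We first show that every point $w$ examined in Step 1 satisfies

$$\|w'-z\|\le3\rho,\qquad\langle F(w'),w-w'\rangle\ge Kr. \tag{3.3}$$

The first inequality is clear. If $\|w-z\|\ge2\rho$, the second follows from Lemma 3.1(a), because $Kr\le\rho^2$.

Let $\|w-z\|<2\rho$, and suppose that $\langle F(w),w-v(w)\rangle<\zeta/2$. Then $w$ minimizes $\langle F(w),\cdot\rangle$ over $C_t$ to within $\zeta$. The origin is a Slater point for the constraint $\|u\|^2\le t$, so there is $\lambda\ge0$ with

$$\langle F(w),w-u\rangle\le\zeta+\tfrac\lambda2(\|u\|^2-t),\quad\forall u\in C.$$

Taking first $u=w$ and then $u=w+\sqrt\zeta\,(v-w)$, we obtain

$$\lambda(t-\|w\|^2)\le2\zeta,\qquad\langle\lambda w+F(w),w-v\rangle\le(1+2\lambda)\sqrt\zeta\quad\forall v\in C. \tag{3.4}$$

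If $\lambda\ge1$, then $m_t(w)\le6\sqrt\zeta+2\zeta\le\eta$, and $w$ would have been returned. If $\lambda<1$, write

$$q+F(q)=\frac{1-\lambda}{1-\theta\lambda}\bigl(q+\theta F(q)\bigr)+\frac{1-\theta}{1-\theta\lambda}\bigl(\lambda q+F(q)\bigr).$$

Both coefficients lie in $[0,1]$, and $\|w-q\|\le3\rho$. By (3.1) and (3.4),

$$g_1(q)\le\sigma^2/2+3\sqrt\zeta+3\Lambda\rho\le\tau,$$

contrary to the hypothesis. Hence $\langle F(w),w-v(w)\rangle\ge\zeta/2$, and

$$\langle F(w'),w-w'\rangle\ge s_0(\zeta/2-4Ks_0)=Kr.$$

This proves (3.3).

In particular $F(w')\ne0$, so the failure produces points $w_i$ satisfying (2.1). Put $\ell_i(y)=\langle F(w_i'),y-w_i'\rangle$. By (2.1), (3.3) and $\|F(w_i')\|\le K$, we have $\max_i\ell_i>0$ on $C_t$. Lemma 2.3 gives $I$ and $u\in\operatorname{co}\{w_i':i\in I\}$ with $\ell_i(u)>0$ for all $i\in I$. Note that $\|u-q\|\le4\rho$.

Let $v$ be a vertex of $C$ attaining the maximum in $g_1(q)$. Then

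$$(1-\theta)\langle F(q),q-v\rangle>\tau-\sigma^2/2>5\Lambda\rho.$$

Put $u'=u+s(v-u)$, with a rational $s\in(0,\rho/2]$ so small that $\ell_i(u')>0$ for all $i\in I$. Since $\|u'-q\|\le5\rho$, (3.1) gives $\langle F(u'),u'-v\rangle>0$. Therefore

$$\langle F(u'),u-u'\rangle=\frac{s}{1-s}\langle F(u'),u'-v\rangle>0.$$

It follows that $\langle F(u'),w_i'-u'\rangle>0$ for some $i\in I$. As $\ell_i(u')>0$, the pair $(u',w_i')$ is a violation. □

For pseudomonotone mappings, a zero of $m_t$ can be located without any initial approximation. This permits bisection in $t$.

**Algorithm 2.** (Proximal step for a pseudomonotone mapping)

Step 0. Put $\eta=\sigma^2/2$, $\delta=\eta/(3\Lambda)$, $r=\delta^2/(4\Lambda)$, $a=0$, $b=2$ and $q=0$.

Step 1. If $b-a\le\eta$, return $\Pi_C(-F(q))$. Otherwise put $t=(a+b)/2$ and apply Lemma 2.2 with the following rule: stop if $m_t(w)\le\eta$ or $F(w)=0$; else use $c(w)=F(w)$.

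Step 2. If the rule stopped at a point with $m_t(w)\le\eta$, put $a=t$ and $q=w$. Otherwise put $b=t$. Return to Step 1.

**Theorem 3.1.** For every instance in which $F$ is $L$-Lipschitz and pseudomonotone, Algorithm 2 finds a $0$-proximal point in polynomial time.

*Proof.* The algorithm uses Lemma 2.2 only $O(\log(1/\eta))$ times, so it runs in polynomial time. We claim that at all times $m_a(q)\le\eta$ and $m_b$ has no zero on $C$. This holds initially. It remains to show that the first case of Step 2 occurs whenever $m_t(y)=0$ for some $y\in C$.

Let $w\in C_t$ satisfy $m_t(w)>\eta$. Then $\|w-y\|>\delta$ by (3.2), and $\langle F(y),w-y\rangle>\delta^2/2$ by Lemma 3.1(a). For $u\in C_t$ with $\|u-y\|\le r$, (3.1) gives $\langle F(u),w-u\rangle>0$. Pseudomonotonicity then forces

$$\langle F(w),u-w\rangle<0.$$

Thus $F(w)\ne0$, and (2.1) cannot hold. The rule must stop at a point with $m_t(w)\le\eta$, which proves the claim.

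At termination $m_b(q)\le2\eta=\sigma^2$. Suppose that $g_1(q)>\tau$. There are no violations, so by Proposition 3.1, Algorithm 1 succeeds with $t=b$, $p=q$ and arbitrarily small accuracy parameter. Hence $\inf_Cm_b=0$. By compactness $m_b$ has a zero, a contradiction. Therefore $g_1(q)\le\tau$, and Lemma 3.1(c) applies. □

We turn to $\mathrm{QProx}_\gamma$. To obtain a graph without overlapping edges, we need one canonical representative of all the approximate zeros of $m_t$. Put

$$h=\frac\sigma n,\qquad\omega=\frac{h}{5(n+1)},\qquad\eta=\frac{\omega^2}2,\qquad t_i=\frac{i\sigma^2}{2}.$$

Call a rational $q\in C$ *regular at level $i$* if $m_{t_i}(q)\le\eta$ and $g_1(q)>\tau$. In that case $t_{i+1}\le2$. For $0<t_i\le2$, let $R_i(p)$ be the output of Algorithm 1 with input $t_i,\eta,p$, if there is one.

For $j=0,\dots,n$, let $p_j(q)$ be obtained by rounding $q$ coordinatewise to a nearest point of the grid $h\bigl(\mathbb Z^n+\frac j{n+1}\mathbf 1\bigr)$. Call $j$ *safe* for $q$ if $R_i(p_j(q))$ exists and

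$$\|R_i(p_j(q))-p_j(q)\|_\infty<h/2-\omega.$$

Define $Z_i(q):=R_i(p_j(q))$ for the least safe $j$.

**Lemma 3.2.** Let $q,q'$ be regular at level $i\ge1$. Then $Z_i(q)$ and $Z_i(q')$ exist and are equal, or a violation can be found in polynomial time.

*Proof.* Since $\|p_j(q)-q\|\le\sigma$, and likewise for $q'$, Proposition 3.1 applies to all the calls of $R_i$. We may thus assume that they succeed. By Lemma 3.1(b), we may also assume that every output lies within $\omega$ of both $q$ and $q'$.

In each coordinate, the rounding thresholds of different grids are at least $5\omega$ apart. So each coordinate of $q$ is within $2\omega$ of a threshold for at most one $j$. There are $n$ coordinates and $n+1$ grids. Hence $\|q-p_j(q)\|_\infty<h/2-2\omega$ for some $j$, and this $j$ is safe for $q$.

If $j$ is any index safe for $q$, then $\|q'-p_j(q)\|_\infty<h/2$. Thus $p_j(q')=p_j(q)$, and $j$ is safe for $q'$. By symmetry, $q$ and $q'$ have the same safe indices and the same corresponding outputs. □

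**Theorem 3.2.** For every $\gamma\in[0,1)$, $\mathrm{QProx}_\gamma$ belongs to UEOPL.

*Proof.* By Lemma 3.1(c), the instance is solved as soon as we find a violation or a point with $g_1\le\tau$. We may therefore assume that $g_1(0)>\tau$, so that $0$ is regular at level $0$.

A *node* is either the pair $(0,0)$, or a pair $(i,z)$ such that $i\ge1$, $z$ is regular at level $i$, and $Z_i(z)=z$. Nodes can be recognized in polynomial time. They have polynomial length, because $z$ is the output of $R_i$ at a grid point of norm at most $2$. Encode them by distinct integers, with $(0,0)$ encoded by $0$. By Lemma 3.2, two distinct nodes of the same level yield a violation.

We define a move from a node $(i,z)$ to a level $j=i\pm1\ge0$. If $j=0$, the result is $(0,0)$. Otherwise compute

$$q=R_j(z),\qquad z'=Z_j(q),$$

and let the result be $(j,z')$.

We claim that the result is a node, or else the instance can be solved in polynomial time. Since $m_{t_j}(z)\le\eta+\sigma^2/2\le\sigma^2$, Proposition 3.1 lets us assume that $q$ exists. If $q$ is not regular, then $g_1(q)\le\tau$ and we are done. If it is regular, Lemma 3.2 lets us assume that $z'$ exists, and again we are done unless $z'$ is regular. Finally, Lemma 3.2 applied to $q$ and $z'$ gives a violation or $Z_j(z')=Z_j(q)=z'$. This proves the claim.

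Let $S$ and $P$ perform the upward and downward moves when these lead from a node to a node, and let them act as the identity otherwise. Let $V$ be the level on nodes and $0$ elsewhere. Every edge then joins nodes of consecutive levels.

Suppose that a node has no outgoing edge. Move up from it and then down. Either one of these moves solves the instance, or we reach a different node of the original level and obtain a violation. In particular, we may assume that an edge leaves $0$. A node of positive level without an incoming edge is treated in the same way, by moving down and then up. Lastly, the tails of two overlapping edges are distinct nodes of the same level. Thus every solution in Definition 2.4 solves the instance. □

**Remark 3.1.** Following the path from $(0,0)$ takes at most $4/\sigma^2$ moves. The normalized problem is therefore solvable in time polynomial in the input length and $K/\varepsilon$. The next theorem depends on these numbers being written in binary.

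From now on, instances are not normalized.

**Theorem 3.3.** For every $\gamma\in[0,1)$, $\mathrm{QProx}_\gamma$ is UEOPL-hard, even if $C$ is a square in $\mathbb R^2$ and a Minty solution is given. The reduction maps graphs without overlapping edges to $L$-Lipschitz quasimonotone mappings.

*Proof.* Increasing $\gamma$ makes the problem easier, so let $\gamma\ge1/2$ be rational. Fix a positive integer $A$ with $1-4/A^2>\gamma^2$. Given $S,P,V$ as in Definition 2.4, put

$$\delta=\frac1{2AN},\qquad\mu=\frac{8A}\delta,\qquad H=2N^2+1,$$

$$C=[-H,H]^2,\qquad x=0,\qquad\beta=1,\qquad\varepsilon=\frac{\gamma\delta}8,\qquad L=4H(3A+8\mu).$$

*Construction of $F$.* To an edge $e=(u,v)$ assign the interval

$$I_e=[2k_e+1,\,2k_e+2],\qquad k_e=NV(u)+u.$$

These intervals are disjoint subsets of $[1,H-1]$, and the edge leaving $0$ receives $[1,2]$. An edge is recovered from its interval by $u=k_e\bmod N$. Put $c(v)=1$ if $v=0$ or $v$ lies on two edges, and $c(v)=0$ otherwise.

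For $y=(y_1,y_2)$, define a height $\psi$ and an amplitude $\chi$ by three rules.

(R1) If $y_1\le1$, put $\psi=0$ and $\chi=\min\{1,(y_1+2)_+\}$.

(R2) On $I_e$, where $e=(u,v)$, let $\psi$ vary affinely in $y_1$ from $u\delta$ to $v\delta$, and let $\chi$ vary affinely from $c(u)$ to $c(v)$.

(R3) Otherwise, let $v=\lfloor y_2/\delta+1/2\rfloor$ and $\psi=v\delta$. Put $\chi=1$ if $v$ is a vertex lying on two edges and $y_1$ lies between their intervals. Put $\chi=0$ if not.

Now set

$$a=\mu(\psi-y_2),\qquad b(a)=\min\{1,(2-|a|/A)_+\},\qquad F(y)=-4H\chi\,b(a)\,(1,a). \tag{3.5}$$

The value $F(y)$ is computed exactly with a bounded number of calls to $S,P,V$.

Wherever $F(y)\ne0$, we have

$$-2<y_1\le H-1,\qquad|a|<2A,\qquad|y_2|\le N\delta,\qquad|ay_2|\le1. \tag{3.6}$$

Such a point is interior to $C$. Moreover $x^*=(H,0)$ is a Minty solution, because

$$\langle F(y),y-x^*\rangle=4H\chi\,b(a)\,(H-y_1-ay_2)\ge0.$$

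*Proximal points.* Let $y$ be a $\gamma$-proximal point. It cannot have $\chi=1$ and $|a|\le A$, since then

$$\operatorname{res}(y)\ge4H-\|y\|>\sqrt2H\ge\max\{\varepsilon,\|y\|\}.$$

This excludes all points with $\|y\|\le\delta/8$. Hence $y\ne0$ and $\operatorname{res}(y)\le\gamma\|y\|$. It follows that $F(y)\ne0$, because $\|y+\nu\|\ge\|y\|$ for all $\nu\in N_C(y)$.

For $y_1\le1$ we have $ay_2=-\mu y_2^2\le0$. Together with (3.6), this gives $\langle(1,a),y\rangle\le2(y_1)_+$ in all cases. If $y_1\le0$ or $|a|\ge A$, the cosine of the angle between $y$ and $-F(y)$ is therefore at most $2/A$. We would then have

$$\operatorname{res}(y)=\|y+F(y)\|\ge\sqrt{1-4/A^2}\,\|y\|>\gamma\|y\|.$$

Consequently $y_1>0$ and $0<\chi<1$. This happens only under (R2), for an edge with an endpoint at which $c=0$. That endpoint solves the problem in Definition 2.4.

*Graphs without overlapping edges.* Suppose that no two edges overlap. If $(u,v)$ and $(v,v')$ are edges, no third interval lies between theirs. Otherwise the tail of the third edge would have potential in $[V(u),V(v)]$, which gives an overlap.

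Hence the gap between two consecutive intervals is of one of two kinds. In the first kind, the two edges share a vertex $v$, and we put $\psi=v\delta$ and $\chi=1$ on the gap. In the second kind, $\chi$ vanishes at both ends of the gap, and we put $\chi=0$ and interpolate $\psi$ affinely. After the last interval, put $\chi=0$ and keep $\psi$ constant.

Now $\psi$ and $\chi$ are functions of $y_1$ alone, with Lipschitz constants $N\delta$ and $1$. They define the same mapping (3.5) as before, because $b(a)=0$ whenever $|y_2-\psi|\ge\delta/4$. The function $a$ is $2\mu$-Lipschitz in $y$. The map $a\mapsto b(a)(1,a)$ is $4$-Lipschitz and bounded by $3A$. Thus $F$ is $L$-Lipschitz.

Suppose that $y$ and $y'=y+(d_1,d_2)$ contradict quasimonotonicity, and let $a,a'$ be the corresponding values in (3.5). Then $F(y)$ and $F(y')$ are nonzero, and

$$d_1+ad_2<0<d_1+a'd_2.$$

By (3.6), it follows that $|d_1|\le2A|d_2|$ and $(a'-a)d_2>0$. On the other hand,

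$$(a'-a)d_2\le\mu\bigl(N\delta|d_1||d_2|-d_2^2\bigr)\le\mu(2AN\delta-1)d_2^2=0.$$

This contradiction shows that $F$ is quasimonotone.

*Violations.* Return to an arbitrary graph. The value $F(y)$ involves at most three edges: under (R2), the edge $e$ and its neighbours, and under (R3), the edges at $v$. Deleting other edges does not change this value.

Given a violation $(y,y')$, retain only the edges involved at $y$ and $y'$, together with the edge leaving $0$. The pair is still a violation for this subgraph. By what was just proved, two of these at most seven edges overlap. They solve the problem in Definition 2.4. □

**Corollary 3.1.** Fix $\gamma\in[0,1)$. A deterministic algorithm that accesses $F$ only through its values needs, in the worst case, $\Omega((\beta L)^{1/6})$ evaluations to find a $\gamma$-proximal point of an $L$-Lipschitz quasimonotone mapping on a square.

*Proof.* In the construction above, take $N=M^2$ and $V(v)=\lfloor v/M\rfloor$. Let the graph be a single path from $0$ with one vertex of each potential $0,\dots,M-1$. There are no overlaps, and $\beta L=\Theta(M^6)$. Evaluating $F$, or recovering the last vertex from a $\gamma$-proximal point, takes a bounded number of queries for the neighbours of a vertex.

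An adversary extends the path by an unqueried vertex whenever its current end is queried. Every other newly queried vertex is declared isolated. After fewer than $M-2$ queries, the path is unfinished and each potential still has at least two unqueried vertices. The last vertex is then undetermined, so $\Omega(M)$ evaluations are needed. □

Finally, we keep only the assumption of [1]. The next theorem shows that the topological existence proof given there reflects the true difficulty of the subproblem.

**Theorem 3.4.** Fix $\gamma\in[0,1)$. For instances in which $F$ is $L$-Lipschitz and has a Minty solution, finding a $\gamma$-proximal point is PPAD-complete. It remains hard if $n=2$ and a Minty solution is given. For $\gamma=0$, it remains hard if in addition $\beta L\le1+\kappa$, for any fixed $\kappa>0$.

*Proof.* Put $T(z)=\Pi_C(x-\beta F(z))$. Then $\operatorname{res}(T(z))\le\beta L\|T(z)-z\|$, so membership follows from Lemma 2.1.

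For hardness, let $f,L_0,\varepsilon_0$ be a planar instance of Lemma 2.1 with $\varepsilon_0\le1$, and take $x=0$ and $\beta=1$. We may assume that $\gamma\ge1/2$ is rational. Put $\alpha=(1-\gamma)/4$ and $\bar\gamma=\gamma+\alpha=1-3\alpha$, and let

$$C=\{y\ge0:2y_2\le\alpha(1-y_1)\},\qquad Q=(1-2\alpha,0)+[0,\alpha^2/2]^2\subset C.$$

After rescaling $f$ and $\varepsilon_0$, we regard $f$ as a self-map of $Q$. With $D=2/(\alpha\varepsilon_0)\ge1$, define

$$d(y)=y-f(\Pi_Q y),\qquad G(y)=\Pi_{[-\bar\gamma,\bar\gamma]^2}\bigl(D\,d(y)\bigr),\qquad F(y)=G(y)-y.$$

Take $L=1+D(1+L_0)$ and $\varepsilon=\gamma$.

If $y_1\ge1-2\alpha$, then $-F_1(y)\ge\alpha$. If $y_1<1-2\alpha$, then $-G_1(y)\ge\min\{\bar\gamma,1-2\alpha-y_1\}$, and again $-F_1(y)\ge\alpha$. Also $F_2(y)\ge-2$. Hence

$$\langle F(y),y-(1,0)\rangle\ge\alpha(1-y_1)-2y_2\ge0,\quad\forall y\in C,$$

so $(1,0)$ is a Minty solution.

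Let $y$ be a $\gamma$-proximal point and write $d=d(y)$. Since $\|y\|\le1$, there is $\nu\in N_C(y)$ with $\|G(y)+\nu\|\le\gamma$. Since $y-d\in C$, we have $\langle\nu,d\rangle\ge0$. Moreover $G_i(y)d_i\ge\bar\gamma|d_i|-1/D$ for $i=1,2$. Thus

$$\gamma\|d\|\ge\langle G(y),d\rangle\ge\bar\gamma\|d\|-2/D,$$

which gives $\|d\|\le\varepsilon_0$. The point $u=\Pi_Qy$ satisfies $\|u-f(u)\|\le\|d\|\le\varepsilon_0$.

For the last assertion, take $C=[0,1]^2$ and the original map $f$. Choose a rational $\kappa'\in(0,\kappa]$, and put

$$s=\min\{1,\kappa'/L_0\},\qquad F(y)=-(1-s)y-sf(y).$$

Then $F$ is $(1+\kappa')$-Lipschitz. It is componentwise nonpositive, so $(1,1)$ is a Minty solution. As above, $\operatorname{res}(y)\ge s\|y-f(y)\|$, and it suffices to take $\varepsilon=s\varepsilon_0$. □

**Remark 3.2.** If $\beta L\le1$, the mapping $y\mapsto y-x+\beta F(y)$ is monotone, and the subproblem is solvable in polynomial time, for example by [6]. Thus, for $\gamma=0$, the Minty condition does not enlarge this range of tractable values of $\beta L$, unless every problem in PPAD is solvable in polynomial time. By Theorem 3.1, pseudomonotonicity removes the restriction altogether. Exact evaluation is used in that theorem, since Algorithm 2 cuts along $F(w)$ however small this vector is.
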